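# Delay-Independent Distributed Feedback-Based Optimization: A Cut-Set Obstruction and Exact Sensing Conditions for Smooth Controllers

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper asks when a network of actuators can use output feedback to hold a static linear system at the solution of a constrained convex problem, whatever the constant communication delays. We consider all smooth, time-invariant, finite-dimensional distributed controllers that converge locally exponentially to the exact optimizer when there is no delay. The optimizer is nondegenerate and strictly inside the input limits, and sensors of non-binding constraints are not shared. We prove that every group of actuators must directly measure at least as many binding constraints as there are directions in which it supplies more than half of the optimal response. Otherwise some delays destabilize each such controller, regardless of its gains, messages, and model knowledge. We obtain exact conditions in three settings. With one binding constraint, delay tolerance is achievable if and only if all actuators that affect the constraint measure it, or one that measures it supplies at least half of the response. With two actuators, the group condition is also sufficient, barring ties. For almost every plant with all m constraints binding, delay tolerance is achievable for all costs if and only if every group with d scalar inputs measures at least min{m, d} outputs. Sufficiency is proved with explicit controllers that are locally exponentially stable for all constant delays.**

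Index Terms—**Distributed control, Optimization, Delay systems, Fundamental limitations**

## I. Introduction and Problem Formulation

This paper studies whether communication can substitute for sensing in the optimal operation of a physical network when the speed of the communication is unknown. The network is described by the map

$$y=Ax+w=\sum_{i=1}^n A_ix_i+w, \tag{1}$$

where $x_i\in\mathbb R^{N_i}$ is the input of actuator $i$, $N=\sum_iN_i$, $y\in\mathbb R^m$ is the output, and $w$ is a constant unknown disturbance. The desired operating point $x^\star(w)$ solves

$$\min_{x\in\mathcal X}\ \sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad Ax+w\le b, \tag{2}$$

with $\mathcal X=\prod_i\mathcal X_i$. The scalar output $y^{(k)}$ is available, without delay, to the actuators in a set $\mathcal A^{(k)}$. We say that these actuators *hear* sensor $k$. All other information travels over a communication graph.

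Chang, Colombino, Cortés, and Dall'Anese [1] showed that, without delays, any sensing pattern suffices if the graph is connected and its coupling is strong enough. For one constraint $y=\sum_ia_i^\top x_i+w\le b$, and away from the projections, their algorithm is the case $\tau=0$ of

$$\begin{aligned}\dot x_i&=-\nabla f_i(x_i)-a_i\lambda_i,\\ \dot\lambda_i&=\mathbb 1_{\{i\in\mathcal A^{(1)}\}}(y-b)+\sum_j\nu_{ij}\big(\lambda_j(t-\tau_{ij})-\lambda_i\big).\end{aligned}\tag{3}$$

Their coupling condition ties the design to the speed of the network. The guarantees we know for feedback-based methods with delays have a similar feature, since they restrict the step size in terms of a delay bound [2], [3]. Removing communication altogether generally sacrifices optimality [4].

Model-based distributed optimization has no such limitation. The scattering-based algorithms of Hatanaka, Chopra, Ishizaki, and Li [5] converge exactly for all constant delays; see also [6]. It is natural to seek a feedback-based counterpart. The finite delay margin of an integrator does not rule one out. Actuators that hear a sensor can close undelayed local loops, and two-way links allow echoes, wave variables, and distributed observers of $w$.

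We show that, among smooth time-invariant controllers, a counterpart exists only under restrictive sensing conditions. The results are local and hold under the assumptions of Section III.

- Theorem III.7 gives a cut-set inequality that is necessary for any such controller to tolerate all delays. For a violated cut with no sensor heard on both sides, it also bounds a destabilizing round-trip delay by $2\pi/\omega_0$, where $\omega_0$ is any frequency at which the controller tracks the optimizer accurately enough.
- Theorems III.4, III.8, and III.9 give necessary and sufficient conditions for one binding constraint, for two actuators without ties, and for generic plants with all constraints binding.
- Corollary III.5 shows that (3) can fail at every coupling gain even when all actuators hear the sensor. Theorem III.6 provides a different controller that succeeds in that case without tuning.

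The impossibility proofs rest on a symmetry. The communication layer cannot detect a time shift of one actuator if the link delays compensate for it, but the plant (1) adds up simultaneous inputs and is sensitive to the shift. Time shifting is a classical argument in clock synchronization [7], and replacing delays by phases is standard in the analysis of a given delay system [8]. We combine these ideas with the steady-state structure that exact optimality forces on every controller. The resulting obstruction is related to Morari's determinant condition for integral control [9], with a winding number in place of a sign. To our knowledge, necessary sensing conditions for delay-independent feedback optimization have not been established before.

## II. Preliminaries

We write $\mathbf i$ for the imaginary unit, $M^*$ for the conjugate transpose, and $n_+(M)$ for the number of positive eigenvalues of a symmetric matrix. The torus $\mathbb T^n$ consists of the vectors $\zeta\in\mathbb C^n$ with all $|\zeta_i|=1$, and $\mathbf 1$ is the all-ones vector. A nonzero trigonometric polynomial is nonzero on a dense subset of $\mathbb T^n$.

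A continuous complex function on a rectangle has a zero inside if it is nonzero on the boundary and has nonzero winding number there.

An equilibrium of a $C^1$ retarded delay equation is locally exponentially stable if all characteristic roots have negative real part. It is unstable if one root has positive real part [10].

The Fisher–Fuller theorem [11] states that if a real square matrix $P$ has nonzero leading principal minors, then $DP$ has positive real eigenvalues for some real diagonal $D$. We use it in the following version of decentralized integral control [12].

**Lemma II.1.** *For every invertible $M\in\mathbb R^{p\times p}$ there are $\beta>0$ and an invertible diagonal $\Gamma$ such that the system*

$$\dot v=-\Gamma\tilde y,\qquad\dot\eta=\beta\tilde y-\eta,\qquad\tilde y=M(v-\eta) \tag{4}$$

*has a Hurwitz state matrix $\mathcal H$.*

Proof: The leading principal minors of $P=M^{-1}+\beta I$ are monic polynomials in $\beta$. Choose $\beta>0$ small, so that they are nonzero and $-(I+\beta M)$ is Hurwitz. Take $D$ from the Fisher–Fuller theorem and set $\Gamma=\epsilon D^{-1}$. Then (4) is singularly perturbed, with fast matrix $-(I+\beta M)$ and reduced dynamics $\dot v=-\epsilon(PD)^{-1}v$. Both are stable, so $\mathcal H$ is Hurwitz for small $\epsilon>0$ [13, Ch. 2]. ∎

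## III. Distributed Optimization with Feedback and Delays

We fix a disturbance $w^0$ and work near $x^\star(w^0)$.

**Assumption 1.** ***(Regular optimizer).*** *The $f_i$ are $C^3$ and strongly convex, the $\mathcal X_i$ are convex, and $x^\star(w^0)$ lies in the interior of $\mathcal X$. The binding constraints, numbered $1,\dots,p$ with $p\ge1$, have linearly independent rows and positive multipliers.*

**Assumption 2.** ***(Sensing and communication).*** *Every $\mathcal A^{(k)}$ is nonempty. The communication graph is connected and undirected, with symmetric weights $\nu_{ij}$ that are positive on edges and zero elsewhere. The link from $j$ to $i$ has a constant delay $\tau_{ij}\ge0$, which may differ from $\tau_{ji}$.*

**Assumption 3.** ***(Non-binding sensors are not shared).*** *For $k>p$, the set $\mathcal A^{(k)}$ has one element.*

Assumption 3 is used only for necessity. It holds if all constraints bind. It also holds if each sensor reports to a single area, as in the case study of [1].

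A bar denotes the first $p$ rows. Let $H_i=\nabla^2f_i(x_i^\star(w^0))$ and $H=\operatorname{diag}\{H_i\}$, and define

$$C_i=\bar A_iH_i^{-1}\bar A_i^\top,\qquad C=\sum_iC_i\succ0,\qquad R=H^{-1}\bar A^\top C^{-1}.$$

The implicit function theorem, applied to the KKT conditions, shows that the binding set is constant near $w^0$ and that

$$\frac{\partial x^\star}{\partial w}(w^0)=-[\,R\ \ 0\,],\qquad\bar AR=I_p. \tag{5}$$

Thus $C_iC^{-1}$ is the share of a small disturbance that actuator $i$ offsets at the optimum. For $\lambda\in\mathbb R^p$ near the optimal multiplier, $X_i(\lambda)$ denotes the solution of $\nabla f_i(x_i)+\bar A_i^\top\lambda=0$.

We consider all controllers of the form

$$\dot\xi_i=\phi_i(\xi_i,\mu_{\to i},y_{[i]}),\qquad\mu_i=\psi_i(\xi_i,\mu_{\to i},y_{[i]}),\qquad x_i=g_i(\xi_i). \tag{6}$$

Here $y_{[i]}$ collects the outputs heard by $i$, the vector $\mu_i$ is its message, and $\mu_{\to i}(t)$ collects $\mu_j(t-\tau_{ij})$ over its neighbors $j$. States and messages may have any finite dimension. The maps may depend on all problem data except the delays.

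The maps are $C^1$ near an equilibrium $(\xi^0,\mu^0)$ for $w^0$. At $\tau=0$, the message equations are required to have an invertible Jacobian in $\mu$, so that the delay-free loop is an ordinary differential equation in $\xi$. The dependence of $\psi_i$ on incoming messages accommodates scattering transformations.

With $r_i$ the deviation of $(\xi_i,\mu_i)$ and $\tau_{ii}=0$, the linearized loop has the form

$$E_i\dot r_i=\sum_jF_{ij}r_j(t-\tau_{ij})+(By)_i,\qquad x=Gr,\qquad y=Ax.$$

Here $E_i=\operatorname{diag}\{I,0\}$, and $E=\operatorname{diag}\{E_i\}$ and $G$ are block diagonal. We write $B=\sum_iB_i$, where $B_i$ vanishes outside block row $i$ and in the columns of sensors that $i$ does not hear. The characteristic function is

$$\chi_\tau(s)=\det\big(sE-[F_{ij}e^{-s\tau_{ij}}]-BAG\big).$$

**Definition III.1.** ***(Exactness and delay tolerance).*** *The controller (6) is* exact *if there is $K>0$ with the following property. Whenever $\tau=0$ and $\delta=\|\xi(0)-\xi^0\|+\|w-w^0\|$ is small enough, the state converges to some $\xi_\infty$ with*

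$$g(\xi_\infty)=x^\star(w),\qquad\|\xi(t)-\xi_\infty\|\le K\delta e^{-t/K}. \tag{7}$$

*It is* delay tolerant *if it is exact and, for every $\tau$, the function $\chi_\tau$ has no zero with positive real part.*

The limit $\xi_\infty$ may depend on the initial state, so conserved quantities are allowed. If $\chi_\tau$ has a zero with positive real part, the linearization has an exponentially growing solution, and we say that $\tau$ *destabilizes* the controller.

The controllers that we construct satisfy more than this definition asks. Their messages depend only on their states, and $\chi_\tau$ has no zero in the closed right half-plane. They are therefore locally exponentially stable for every $\tau$. Each has an equilibrium with input $x^\star(w)$ that depends smoothly on $w$, so exactness follows from stability at $\tau=0$.

### A. Delays as phase shifts of the plant

With $F=[F_{ij}]$, define

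$$Q_i(s)=G(sE-F-BAG)^{-1}B_i,\qquad Q=\sum_iQ_i.$$

Then $Q$ is the delay-free transfer matrix from $w$ to $x$. For $\zeta\in\mathbb T^n$, let

$$A_\zeta=[\zeta_1A_1\ \cdots\ \zeta_nA_n],\qquad Q_\zeta=\sum_i\zeta_i^{-1}Q_i,$$

$$\Delta(s,\zeta)=\det\big(I_N+Q(s)A-Q_\zeta(s)A_\zeta\big). \tag{8}$$

Note that $\Delta(s,\mathbf 1)=1$.

**Lemma III.2.** ***(Structure of exact controllers).*** *Under Assumptions 1–3, every exact controller has the following properties.*

*(i) The $Q_i$ are stable and strictly proper, $Q(0)=-[R\ \ 0]$, and $\chi_0(\mathbf i\omega)\ne0$ for $\omega>0$.*

*(ii) If $\omega>0$ and $e^{-\mathbf i\omega\tau_{ij}}=\zeta_i/\zeta_j$ on every link, then $\chi_\tau(\mathbf i\omega)=\chi_0(\mathbf i\omega)\Delta(\mathbf i\omega,\zeta)$.*

*(iii) There is a trigonometric polynomial $\varpi$ with $\varpi(\mathbf 1)\ne0$ such that $\varpi(\zeta)\ne0$ implies $\Delta(\mathbf i\omega,\zeta)\ne0$ for all real $\omega$.*

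*(iv) There are $U_i\in\mathbb R^{p\times p}$ with $\sum_iU_i=I$, where column $k$ of $U_i$ is zero unless $i$ hears $k$, such that*

$$\Delta(0,\zeta)=\det\Big(\sum_i\zeta_i^{-1}U_i\Big)\,\det\Big(\sum_i\zeta_iC_iC^{-1}\Big). \tag{9}$$

Proof: (i) Eliminate $\mu$ at $\tau=0$, and let $J$ be the Jacobian of the resulting equation. Then $\chi_0$ is a nonzero multiple of $\det(sI-J)$, and $Q_i=G_\xi(sI-J)^{-1}\tilde B_i$ for suitable $\tilde B_i$, with $G_\xi=\partial g/\partial\xi$.

By (7), for $t'\ge t$ and some constant $K'$,

$$\|\xi(t)-\xi(t')\|\le2K\delta e^{-t/K},\qquad\|x(t)-x^\star(w)\|\le K'\delta e^{-t/K}.$$

Divide by $\delta$ and let $\delta\to0$ at fixed times. The first bound shows that $e^{Jt}$ converges, so $J$ has no nonzero imaginary eigenvalue. The second shows that $G_\xi e^{Jt}$ decays exponentially and that the step response of $Q$ tends to the derivative in (5).

(ii) With $Z=\operatorname{diag}\{\zeta_iI\}$ and $s=\mathbf i\omega$, we have $[F_{ij}e^{-s\tau_{ij}}]=ZFZ^{-1}$. Conjugating by $Z$ gives

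$$\chi_\tau(s)=\det\Big(sE-F-\sum_i\zeta_i^{-1}B_iA_\zeta G\Big).$$

Factor out $sE-F-BAG$ and use $\det(I+XY)=\det(I+YX)$.

(iii) Take a minimal realization $Q_i=G_o(sI-J_o)^{-1}B_{o,i}$ of $[Q_1\ \cdots\ Q_n]$. By (i), $J_o$ is Hurwitz. The same determinant identity gives

$$\Delta(s,\zeta)=\frac{\det(sI-J_\zeta)}{\det(sI-J_o)},\qquad J_\zeta=J_o+\sum_iB_{o,i}(\zeta_i^{-1}A_\zeta-A)G_o.$$

Set $\varpi(\zeta)=\det(J_\zeta\otimes I+I\otimes J_\zeta^*)$. It vanishes whenever $J_\zeta$ has an eigenvalue on the imaginary axis, and it does not vanish at $\mathbf 1$.

(iv) By Assumption 3, for $k>p$ column $k$ of $Q_i$ is either zero or equal to column $k$ of $Q$. In both cases it vanishes at $s=0$. Write $Q_i(0)=[Y_i\ \ 0]$ and $Y_\zeta=\sum_i\zeta_i^{-1}Y_i$. Then

$$\Delta(0,\zeta)=\det\left(I_N-[R\ \ Y_\zeta]\begin{bmatrix}\bar A\\ \bar A_\zeta\end{bmatrix}\right)=\det\begin{bmatrix}I-\bar AR&-\bar AY_\zeta\\-\bar A_\zeta R&I-\bar A_\zeta Y_\zeta\end{bmatrix}.$$

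The upper left block is zero by (5), so the determinant equals $\det(-\bar AY_\zeta)\det(\bar A_\zeta R)$. This is (9) with $U_i=-\bar AY_i$, and $\sum_iU_i=\bar AR=I$. ∎

The second factor of (9) is fixed by the optimization problem. The designer can choose only the first, within the limits of the sensing pattern. The next result shows that their winding numbers must cancel.

For a set $S$ of actuators, the *cut loop* is the curve with $\zeta_i(t)=e^{2\pi\mathbf it}$ for $i\in S$ and $\zeta_i(t)=1$ otherwise.

**Lemma III.3.** ***(Winding forces instability).*** *Under Assumptions 1–3, consider an exact controller, a continuous closed curve $\zeta:[0,1]\to\mathbb T^n$, and $\omega_0\ge0$. If $t\mapsto\Delta(\mathbf i\omega_0,\zeta(t))$ avoids zero and has nonzero winding number, then some $\tau$ destabilizes the controller.*

*If $\omega_0>0$ and $\zeta$ is a cut loop, then $\tau$ can be chosen to vanish on links that do not cross the cut and to satisfy $\tau_{ij}+\tau_{ji}\le2\pi/\omega_0$ on those that do.*

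Proof: By continuity we may assume $\omega_0>0$. We may also assume $\varpi(\zeta(0))\ne0$, after multiplying the curve entrywise by a constant vector near $\mathbf 1$. A cut loop needs no such change. By strict properness, there is $\omega_1>\omega_0$ with $|\Delta(\mathbf i\omega_1,\cdot)-1|<1$ on $\mathbb T^n$.

Write $\zeta_i(t)=e^{\mathbf i\theta_i(t)}$ with $\theta_i$ continuous. Choose integers $\ell_{ij}$ such that

$$\tau_{ij}(\omega,t)=\frac{\theta_j(t)-\theta_i(t)+2\pi\ell_{ij}}{\omega}\ge0$$

on the rectangle $[\omega_0,\omega_1]\times[0,1]$. For a cut loop, the numerators can be taken as $2\pi t$ and $2\pi(1-t)$ in the two directions across the cut, and zero elsewhere. Define

$$h_\sigma(\omega,t)=\frac{\chi_{\tau(\omega,t)}(\sigma+\mathbf i\omega)}{\chi_0(\mathbf i\omega)}.$$

By Lemma III.2(ii), $h_0(\omega,t)=\Delta(\mathbf i\omega,\zeta(t))$. This function has no zero on the boundary of the rectangle. The sides $t=0$ and $t=1$ make opposite contributions to its boundary winding number. The side $\omega=\omega_1$ contributes zero, and the side $\omega=\omega_0$ contributes a nonzero integer.

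As $\sigma\to0$, $h_\sigma\to h_0$ uniformly. Hence, for small $\sigma>0$, the function $h_\sigma$ also has nonzero boundary winding number, and it vanishes at some $(\omega,t)$. The delays $\tau(\omega,t)$ produce the root $\sigma+\mathbf i\omega$. ∎

### B. Case with one binding constraint

For $p=1$, the shares $c_i=C_i/C$ are nonnegative numbers that sum to one.

**Theorem III.4.** ***(Exact condition for one binding constraint).*** *Under Assumptions 1–3 with $p=1$, a delay-tolerant controller exists if and only if at least one of the following holds:*

*(a) every actuator with $c_i>0$ hears the binding sensor;*

*(b) some actuator that hears the binding sensor has $c_i\ge1/2$.*

Proof: Call an actuator deaf if it does not hear the binding sensor. For an exact controller, (9) reads $\Delta(0,\zeta)=u(\zeta)c(\zeta)$, where

$$u(\zeta)=\sum_iU_i\zeta_i^{-1},\qquad c(\zeta)=\sum_ic_i\zeta_i.$$

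Moreover, $u(\mathbf 1)=1$, and $u$ does not depend on the phases of deaf actuators.

Suppose that (a) and (b) fail. Let $d$ have the largest share among the deaf actuators, so that $c_d>0$.

If $c_j\ge1/2$ for some $j\ne d$, then $j$ is deaf and $c_j=c_d=1/2$. Along the cut loop of $\{j,d\}$ we have $uc=e^{2\pi\mathbf it}$, which has winding number one.

Otherwise $\hat c=\max_{j\ne d}c_j<1/2$. By the polygon inequality,

$$\min_{\zeta}\Big|\sum_{j\ne d}c_j\zeta_j\Big|=\max\{0,\ 2\hat c-(1-c_d)\}<c_d.$$

Hence $|\sum_{j\ne d}c_j\zeta_j|<c_d$ on a nonempty open set of phases. Fix a point of this set with $u\ne0$ and rotate $\zeta_d$ once. Then $u$ is constant and $c$ winds once. In both cases Lemma III.3 gives destabilizing delays.

Condition (a) is sufficient by Theorem III.6(ii) below, with $T=1$. Under (b), label the actuator in question 1. Take a spanning tree rooted at 1, and let $j(i)$ be the parent of $i$. Set $x_i=X_i(\lambda_i)$ and

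$$\dot\lambda_1=y^{(1)}-b^{(1)},\qquad\dot\lambda_i=\lambda_{j(i)}(t-\tau_{ij(i)})-\lambda_i\quad(i\ne1).$$

An exponential solution of the linearization with $\operatorname{Re}s\ge0$ has $\lambda_i=h_i(s)\lambda_1$, where $|h_i(s)|\le1$ and $h_i(0)=1$. If the solution is nonzero, then

$$s/C+c_1=-\sum_{i\ne1}c_ih_i(s).$$

For $s=0$ this contradicts $\sum_ic_i=1$. For $s\ne0$, the left side has modulus greater than $c_1$, while the right side has modulus at most $1-c_1\le c_1$. So there is no such solution. ∎

Unless one hearing actuator carries half of the response alone, a single deaf actuator with an arbitrarily small positive share rules out delay tolerance. Even when nobody is deaf, the choice of algorithm matters.

**Corollary III.5.** ***(Saddle flow with full sensing).*** *Under Assumptions 1 and 2, let $m=1$ and $n\ge3$. Suppose that all actuators hear the sensor and that their shares are not all equal. Then (3) is not delay tolerant for any choice of weights.*

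Proof: Suppose that (3) is exact. Its delay-free Jacobian is invertible. Indeed, for a null vector, summing the dual equations gives $\sum_ia_i^\top x_i=0$. The $\lambda_i$ are then equal, and the primal equations give $C\lambda_i=0$, so the vector is zero.

Add a unit offset to the measurement of actuator $i$ and sum the linearized dual equations at steady state. This gives $nAQ_i(0)+1=0$, so $U_i=1/n$ for all $i$.

Let $\zeta^0$ list the $n$-th roots of unity in some order, so that $u(\zeta^0)=0$. Swapping two entries with different shares changes $c(\zeta^0)$, so we may assume $c(\zeta^0)\ne0$. The entries $1$ and $e^{2\pi\mathbf i/n}$ are linearly independent over $\mathbb R$. As a function of their two phases, $u$ is therefore a local diffeomorphism onto a neighborhood of zero. On a small circle in these phases, $u$ has winding number $\pm1$ and $c$ has winding number zero. Lemma III.3 applies. ∎

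### C. Distributed algorithm design

Our designs descend a squared KKT residual, a classical idea in constrained optimization [14]. Unlike in (3), the constraint error drives the primal update, and the multipliers are driven by a local stationarity residual.

Let $a_i^{(k)}$ be column $k$ of $A_i^\top$. The first controller has $\lambda_i\in\mathbb R^m$ and $\rho_i=\nabla f_i(x_i)+A_i^\top\lambda_i$, and reads

$$\begin{aligned}\dot x_i&=-\nabla^2f_i(x_i)\rho_i-\sum_{k\in\mathcal I_i}a_i^{(k)}\big(y^{(k)}-b^{(k)}\big),\\ \dot\lambda_i&=-A_i\rho_i-D_i\lambda_i+\sum_j\nu_{ij}\big(\lambda_j(t-\tau_{ij})-\lambda_i\big).\end{aligned}\tag{10}$$

The set $\mathcal I_i$ contains the sensors $k$ heard by $i$ for which $\lambda_i^{(k)}+y^{(k)}-b^{(k)}>0$. The diagonal 0–1 matrix $D_i$ selects the other sensors heard by $i$. Both are constant near a regular primal-dual optimizer. This controller does not depend on $w^0$ or on the binding set.

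The second controller allows some deaf actuators and is designed for a given binding set. Suppose that there is an invertible $T\in\mathbb R^{p\times p}$ such that

$$\text{column $k$ of }\bar A_i^\top T\text{ is zero whenever }i\notin\mathcal A^{(k)}. \tag{11}$$

Take $\beta$ and $\Gamma$ from Lemma II.1 with $M=\bar A\bar A^\top T$. With $\lambda_i\in\mathbb R^p$, $\rho_i=\nabla f_i(x_i)+\bar A_i^\top\lambda_i$, and $\tilde y=\bar y-\bar b$, set

$$\begin{aligned}x_i&=v_i-\eta_i,\\ \dot v_i&=-\nabla^2f_i(x_i)\rho_i-\kappa\bar A_i^\top T\Gamma\tilde y,\\ \dot\eta_i&=\kappa\big(\beta\bar A_i^\top T\tilde y-\eta_i\big),\\ \dot\lambda_i&=-\bar A_i\rho_i+\sum_j\nu_{ij}\big(\lambda_j(t-\tau_{ij})-\lambda_i\big).\end{aligned}\tag{12}$$

By (11), and because $\Gamma$ is diagonal, each actuator uses only the outputs that it hears. Both controllers have an equilibrium with $x=x^\star(w)$ and every $\lambda_i$ equal to the optimal multiplier; in (12), $\eta=0$ there.

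**Theorem III.6.** ***(Stability for all delays).*** *Let Assumptions 1 and 2 hold.*

*(i) If every actuator $i$ hears every sensor $k$ with $a_i^{(k)}\ne0$, then the optimal equilibrium of (10) is locally exponentially stable for all weights and all delays.*

*(ii) If (11) holds, there is $\gamma>0$, depending only on $\bar A,T,\beta,\Gamma$, such that the same is true of (12) whenever $\kappa>\gamma\|H\|^2$.*

Proof: Consider a solution of the linearization proportional to $e^{st}$, with $\operatorname{Re}s\ge0$, and denote its amplitudes by the same symbols. We show that they vanish. In case (i), put $\hat A=\operatorname{diag}\{A_i\}$ and $D=\operatorname{diag}\{D_i\}$. In case (ii), put $\hat A=\operatorname{diag}\{\bar A_i\}$ and $D=0$. In both cases,

$$\rho=Hx+\hat A^\top\lambda,\qquad(sI+D+L_s)\lambda=-\hat A\rho, \tag{13}$$

where $(L_s\lambda)_i=\sum_j\nu_{ij}(\lambda_i-e^{-s\tau_{ij}}\lambda_j)$. Since the weights are symmetric,

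$$\operatorname{Re}\lambda^*L_s\lambda\ge\tfrac12\sum_{i,j}\nu_{ij}\big(\|\lambda_i\|-\|\lambda_j\|\big)^2\ge0.$$

Therefore

$$\operatorname{Re}x^*H\rho=\|\rho\|^2+\operatorname{Re}\lambda^*(sI+D+L_s)\lambda\ge\|\rho\|^2. \tag{14}$$

We claim that

$$\rho=0,\qquad\bar Ax=0,\qquad sx=0. \tag{15}$$

In case (i), $\mathcal I_i$ is the set of binding sensors heard by $i$. The sensing hypothesis gives $sx=-H\rho-\bar A^\top\bar Ax$. No derivative of the Hessian appears, because $\rho_i=0$ at equilibrium. Thus

$$\operatorname{Re}x^*H\rho=-\operatorname{Re}(s)\|x\|^2-\|\bar Ax\|^2,$$

and (14) implies (15).

In case (ii), let $W=\bar A^\top T$. Decompose $v=Wv'+v_\perp$ with $v_\perp\in\ker\bar A$; this decomposition is orthogonal. Since $s+\kappa\ne0$, the equation for $\eta$ gives $\eta=W\eta'$ for some $\eta'$. Then $\tilde y=M(v'-\eta')$ and

$$(sI-\kappa\mathcal H)\begin{bmatrix}v'\\ \eta'\end{bmatrix}=\begin{bmatrix}-W^\dagger H\rho\\0\end{bmatrix},\qquad sv_\perp=-(I-WW^\dagger)H\rho,$$

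where $W^\dagger$ is the pseudoinverse. As $\mathcal H$ is Hurwitz, $\kappa\|(sI-\kappa\mathcal H)^{-1}\|$ is bounded uniformly over $\kappa>0$ and $\operatorname{Re}s\ge0$. Hence $\|W(v'-\eta')\|\le(\gamma/\kappa)\|H\rho\|$ for a constant $\gamma$ as in the statement. Using $x=W(v'-\eta')+v_\perp$, we obtain

$$\operatorname{Re}x^*H\rho\le\frac{\gamma\|H\|^2}{\kappa}\|\rho\|^2-\operatorname{Re}(s)\|v_\perp\|^2.$$

Together with (14), this forces $\rho=0$. Then $v'=\eta'=0$ and $x=v=v_\perp$, which gives (15) and $\eta=0$.

It remains to use $(sI+D+L_s)\lambda=0$. If $s\ne0$, this matrix is strictly diagonally dominant, so $\lambda=0$; also $x=0$ by (15). If $s=0$, connectivity implies that all $\lambda_i$ are equal. In case (i), their non-binding entries vanish, since each is selected by some $D_i$. Then $Hx=-\bar A^\top\bar\lambda_1$ and $\bar Ax=0$. Hence $C\bar\lambda_1=0$, and all amplitudes vanish. ∎

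### D. General case: multiple binding constraints

For a set $S$ of actuators, let $C_S=\sum_{i\in S}C_i$ and define

$$d_S=n_+(C_S-C_{S^c}),\qquad p_S=\big|\{k\le p:\mathcal A^{(k)}\cap S\ne\emptyset\}\big|.$$

The eigenvalues $\alpha_1,\dots,\alpha_p$ of the share matrix $C_SC^{-1}$ lie in $[0,1]$, and exactly $d_S$ of them exceed $1/2$. So $d_S$ counts the directions in which $S$ supplies most of the optimal response, while $p_S$ counts the binding sensors that $S$ hears.

**Theorem III.7.** ***(Cut-set inequality).*** *Let Assumptions 1–3 hold.*

*(i) If a delay-tolerant controller exists, then*

$$d_S\le p_S\qquad\text{for every }S\subseteq\{1,\dots,n\}. \tag{16}$$

*(ii) Suppose that $d_S>p_S$ and that no sensor is heard in both $S$ and $S^c$. Then there is $\epsilon>0$, independent of the controller and the graph, with the following property. Every exact controller with $\|Q(\mathbf i\omega_0)-Q(0)\|<\epsilon$ at some $\omega_0>0$ is destabilized by delays across the cut with $\tau_{ij}+\tau_{ji}\le2\pi/\omega_0$.*

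Proof: Suppose that $d_S>p_S$, and take any exact controller. Write $\Delta(s,z)$ for (8) with $\zeta_i=z$ on $S$ and $\zeta_i=1$ elsewhere. Then $P_s(z)=z^N\Delta(s,z)$ is a polynomial in $z$ with $P_s(1)=1$. With $U_S=\sum_{i\in S}U_i$, (9) gives

$$P_0(z)=z^{N-p_S}\cdot\Big[z^{p_S}\det\big(U_{S^c}+z^{-1}U_S\big)\Big]\cdot\prod_{l=1}^p(1-\alpha_l+\alpha_lz).$$

The bracket is a polynomial, because $U_S$ has at most $p_S$ nonzero columns. Each $\alpha_l>1/2$ contributes a zero in the open unit disc. Thus $P_0$ has at least $N-p_S+d_S>N$ zeros there, counted with multiplicity. By Rouché's theorem, so does $P_{\mathbf i\omega}$ for small $\omega$.

We next exclude zeros on the unit circle. Since $\varpi(\mathbf 1)\ne0$, the polynomial $\varpi$ vanishes at only finitely many points $z$ of the cut loop. At each such point, $\Delta(\cdot,z)$ is rational and tends to one at infinity, so it has finitely many zeros. Hence, for all but finitely many $\omega$, the polynomial $P_{\mathbf i\omega}$ has no zero on the unit circle.

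For a small non-exceptional $\omega>0$, the argument principle shows that $\Delta(\mathbf i\omega,\cdot)$ has positive winding number along the cut loop. Lemma III.3 proves (i).

For (ii), let $\Pi$ be the diagonal projector onto the sensors heard in $S$. Since no sensor is heard on both sides, $Q_\zeta=Q(I-\Pi+z^{-1}\Pi)$. The coefficients of $P_s$ are therefore fixed polynomials in the entries of $Q(s)$. Neither these polynomials nor $Q(0)=-[R\ \ 0]$ depends on the controller or the graph.

By Rouché's theorem, there is a single $\epsilon>0$ such that $\|Q(s)-Q(0)\|<\epsilon$ implies that $P_s$ has more than $N$ zeros in the open disc. Increase $\omega_0$ slightly, if necessary, to avoid the exceptional frequencies. The second part of Lemma III.3 then gives the claim. ∎

The accuracy condition in (ii) takes an explicit form when $m=1$ and $S$ does not hear the sensor. Let $\alpha(s)$ be the delay-free transfer function from $w$ to $-\sum_{i\in S}A_ix_i$. Then $\Delta(s,z)=1-\alpha(s)+\alpha(s)z$. By Lemma III.3, if $\operatorname{Re}\alpha(\mathbf i\omega_0)>1/2$, then a round-trip delay of at most $2\pi/\omega_0$ destabilizes the controller.

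For two actuators, each of which may control a whole area, (16) is the complete answer apart from ties.

**Theorem III.8.** ***(Exact condition for two actuators).*** *Under Assumptions 1–3, let $n=2$ and $\det(C_1-C_2)\ne0$. A delay-tolerant controller exists if and only if (16) holds.*

Proof: Only sufficiency remains. Choose an invertible $V$ with

$$V^\top C_1V=\operatorname{diag}\{\alpha_l\},\qquad V^\top C_2V=\operatorname{diag}\{1-\alpha_l\}.$$

By hypothesis, no $\alpha_l$ equals $1/2$. Call actuator 1 the *leader* of coordinate $l$ if $\alpha_l>1/2$, and call actuator 2 the leader otherwise. Actuator $i$ leads $d_{\{i\}}$ coordinates, and $d_{\{1\}}+d_{\{2\}}=p$.

The number of binding sensors heard only by actuator 1 is $p-p_{\{2\}}\le d_{\{1\}}$, and symmetrically for actuator 2. We can therefore order the columns of $V$ so that the leader of each coordinate $l$ hears sensor $l$.

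Set $x_i=X_i(Vu_i)$ with $u_i\in\mathbb R^p$. Collect the leaders' entries in $u^{\rm L}$ and the remaining entries in $u^{\rm F}$. The linearized plant is

$$\tilde y=M(u^{\rm L}+\Lambda u^{\rm F}),\qquad M=-V^{-\top}\operatorname{diag}\{\max(\alpha_l,1-\alpha_l)\}.$$

The matrix $\Lambda$ is diagonal, with entries $\min(\alpha_l,1-\alpha_l)/\max(\alpha_l,1-\alpha_l)$, so $\|\Lambda\|<1$. With $\beta,\Gamma$ from Lemma II.1, use

$$u^{\rm L}=v-\eta,\quad\dot v=-\kappa\Gamma\tilde y,\quad\dot\eta=\kappa(\beta\tilde y-\eta),\quad\dot u_l^{\rm F}=u_l^{\rm L}(t-\tau_l)-u_l^{\rm F},$$

where $\tau_l$ is the delay from the leader of $l$ to the other actuator. This controller has the form (6). It has an equilibrium at which both $Vu_i$ equal the optimal multiplier.

For an exponential solution with $\operatorname{Re}s\ge0$, the leaders' equations give $u^{\rm L}=-\Theta(s/\kappa)\Lambda u^{\rm F}$. Here $\Theta$ is stable, strictly proper, and independent of $\kappa$. Integral action gives $\Theta(0)=I$. The derivative of $\Theta$ is bounded on the closed right half-plane, say by $\gamma'$, so

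$$\|\Theta(s/\kappa)\|\le1+\gamma'|s|/\kappa\le(1+\gamma'/\kappa)\,|1+s|.$$

It follows that

$$\|u^{\rm F}\|\le\frac{\|u^{\rm L}\|}{|1+s|}\le(1+\gamma'/\kappa)\|\Lambda\|\,\|u^{\rm F}\|.$$

For large $\kappa$, chosen independently of the delays, this gives $u^{\rm F}=0$. Then $v=\eta=0$, since $\mathcal H$ is Hurwitz. ∎

We now ask which sensing patterns work for all costs. In the next two results, $\mathcal X$ is convex with nonempty interior, and the controller may depend on the costs and on $w^0$.

**Theorem III.9.** ***(Exact sensing condition for generic plants).*** *Let $m\le N$ and let Assumption 2 hold. For all $A$ outside the zero set of a nonzero polynomial, the following are equivalent.*

*(a) For all costs and all $w^0$ that satisfy Assumption 1 with $p=m$, a delay-tolerant controller exists.*

*(b) Every set $S$ of actuators hears at least $\min\{m,\sum_{i\in S}N_i\}$ sensors.*

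Proof: For generic $A$, each submatrix $A_S=[A_i]_{i\in S}$ has rank $\min\{m,\sum_{i\in S}N_i\}$.

Assume (a). Fix $S$ and an interior point $x^0$ of $\mathcal X$. Take $w^0=b-Ax^0$ and

$$f_i(x_i)=\tfrac{h_i}{2}\|x_i-x_i^0\|^2-\mathbf 1^\top A_ix_i, \tag{17}$$

with $h_i=1$ on $S$ and $h_i=1/\epsilon$ elsewhere. Then $x^0$ is optimal and all multipliers equal one. Moreover,

$$C_S-C_{S^c}=A_SA_S^\top-\epsilon A_{S^c}A_{S^c}^\top.$$

For small $\epsilon>0$ we have $d_S\ge\operatorname{rank}A_S$, and (16) gives (b).

Assume (b). By Theorem III.6(ii), it suffices to find $T$ satisfying (11). The argument is of the kind used for generator matrices with prescribed zeros in coding theory [15].

Let $\mathcal D_k$ index the columns of $A$ owned by actuators that do not hear $k$. These actuators hear at most $m-1$ sensors, so (b) gives $|\mathcal D_k|\le m-1$. By (b) again, the owners of any subset $\mathcal J\subseteq\mathcal D_k$ hear at least $|\mathcal J|$ sensors. Hall's marriage theorem then matches the columns in $\mathcal D_k$ to distinct sensors heard by their owners.

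Let $\mathcal P$ be the linear space of matrices whose row $k$ vanishes on $\mathcal D_k$, for every $k$. The matching yields a 0–1 matrix in $\mathcal P$ whose columns in $\mathcal D_k$ are independent. The Gram determinant of these columns is thus a nonzero polynomial on $\mathcal P$. Hence some $A^0\in\mathcal P$ makes all $m$ Gram determinants nonzero.

For any $A$ with nonzero Gram determinants, define column $k$ of $T(A)$ as the orthogonal projection of the $k$-th unit vector onto the orthogonal complement of the columns in $\mathcal D_k$. Then $T(A)$ is rational in $A$ and has the zero pattern (11). Since $T(A^0)=I$, the rational function $\det T(A)$ is not identically zero. So $T(A)$ is invertible for generic $A$. ∎

In particular, (b) allows at most $m-1$ scalar inputs to be deaf to any one sensor, however large the network and however dense the graph. For area-based sensing, the answer holds for every plant.

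**Corollary III.10.** ***(Unshared sensors).*** *Under Assumption 2, let each sensor be heard by exactly one actuator. A delay-tolerant controller exists for all costs and all $w^0$ that satisfy Assumption 1, with any binding set, if and only if no actuator affects a sensor that it does not hear.*

Proof: Sufficiency is Theorem III.6(i). For necessity, suppose that $a_d^{(k)}\ne0$ and $d\notin\mathcal A^{(k)}$. Use (17) with $S=\{d\}$, replacing $\mathbf 1$ by the $k$-th unit vector. Choose $w^0$ so that only constraint $k$ binds at $x^0$. For small $\epsilon$ we have $d_S=1$ and $p_S=0$, which violates (16). ∎

**Remark III.11.** ***(Scope of the obstruction).*** The obstruction is caused by feedback. If the sensors returned $w^{(k)}$ instead of $y^{(k)}$, the actuators could relay these values along spanning trees through first-order filters and evaluate $x^\star$. That cascade is stable for all delays and all sensing patterns.

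The instability is also robust. By Hurwitz's theorem, the unstable root persists under small changes of $\tau$. It also persists when each delay is replaced by a long enough chain of first-order lags, $(1+s\tau_{ij}/\ell)^{-\ell}$.

Our results do not exclude designs that use a known delay bound, time stamps, time-varying gains, or nonsmooth logic at the optimizer. Nor do they exclude designs that accept a steady-state error or subexponential convergence. When (16) fails, some departure from (6) or Definition III.1 is unavoidable.

## IV. Example in Power Systems

Consider a line feeder with $n\ge2$ buses and equal line reactances. Each bus has an inverter with reactive injection $x_i$ and cost $x_i^2/2$, and each inverter measures its own voltage. After scaling, the linearized voltage sensitivities are $A_{ki}=\min\{k,i\}$. Suppose that the injections are strictly within their limits and that only the upper voltage limit at bus $n$ binds, with a positive multiplier.

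Assumption 3 holds, and the shares are $c_i=i^2/\sum_jj^2$. Only inverter $n$ hears the binding sensor, and

$$c_n=\frac{6n}{(n+1)(2n+1)}.$$

This share decreases with $n$. It equals $8/15$ for $n=4$ and $5/11$ for $n=5$. By Theorem III.4, a delay-tolerant controller exists if and only if $n\le4$.

With five or more buses, every exact controller of the form (6) is destabilized by some delays, even with all-to-all communication and a perfect model. Theorem III.7(ii), with $S=\{1,\dots,n-1\}$, adds a quantitative limit. A controller that tracks disturbances of a given period accurately enough is destabilized by a round-trip delay no longer than that period.

If the voltage at bus $n$ is instead available to every inverter without delay, condition (a) of Theorem III.4 holds. Controller (12) then tolerates all peer-to-peer delays, for every $n$.

## V. Conclusions and Outlook

For smooth, time-invariant controllers near a regular optimizer whose non-binding sensors are not shared, communication with unknown delays can replace sensing only within the cut-set limit (16). We obtained exact conditions for one binding constraint, for two actuators without ties, and for generic plants with all constraints binding. In each case, explicit controllers achieve local exponential stability for all constant delays.

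Several questions remain open. With three or more actuators and several binding constraints, we do not know the exact condition for fixed costs. Theorem III.4 shows that cuts alone do not decide the problem beyond two actuators. Shared sensors of non-binding constraints fall outside our necessity results and may help by providing a common time reference. Finally, our constructions are local and assume constant delays, and global convergence or time-varying delays may require more sensing.
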